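# Group screening under arbitrary collinearity with slightly random effect sizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Guarantees for computable screening methods usually restrict the correlation among predictors. For the linear model with $J$ groups, one response and sub-Gaussian errors, we show that this restriction can be exchanged for a little randomness in the effect sizes. The design and the $s$ relevant groups are arbitrary. Each relevant effect is an arbitrary vector multiplied by a random number in $[-1,1]$ with conditional density at most $\kappa$. Given upper bounds on $s$, $\kappa$ and the effects, a randomised iterative screening procedure runs in expected polynomial time. With probability at least $1-\delta$, it returns at most $d$ groups whose least squares fit has mean squared error at most $d\sigma^2/n$, up to a numerical tolerance that may be exponentially small. For groups of bounded size and $s\kappa/\delta\le J$,
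$$\log d=O\big(\sqrt{\log J\log\log J}+\log(s\kappa/\delta)\log\log J\big).$$
Sure screening and exact selection follow if no $d$ groups that omit a relevant one approximate the mean to comparable accuracy. The constants are large, and the results cover quasi-polynomial but not exponential dimensionality.

**KEYWORDS** Group screening; sure screening property; collinearity; smoothed analysis; sparse linear regression

**AMS SUBJECT CLASSIFICATIONS** 62J05; 68Q87

## 1. Introduction

A factor in an analysis of variance enters a regression through several indicators, and a component of an additive model enters through several basis functions. In both cases the task is to find a few relevant groups among many. The groups are often strongly collinear, and the analyst has no control over this. Exhaustive search attains a fast prediction rate for every design (Raskutti, Wainwright, & Yu, 2011), but it examines about $J^s$ models when $s$ of $J$ groups are relevant.

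Penalised methods such as the group Lasso (Yuan & Lin, 2006) avoid the search. Their fast rates rest on sparse or restricted eigenvalue conditions (Wei & Huang, 2010; Lounici, Pontil, van de Geer, & Tsybakov, 2011). Without such conditions, the error bound for the Lasso grows with the size of the coefficients and decays only like $n^{-1/2}$. On some designs this rate cannot be improved (Zhang, Wainwright, & Jordan, 2017). Finding a sparsest fit is NP-hard in general (Natarajan, 1995).

Sure independence screening (Fan & Lv, 2008) takes a different route, which Niu, Zhang, Liu, and Li (2019) extended to groups. Their Group-SIS retains the relevant groups if each has a large marginal utility. Their bound on the model size is proportional to the largest eigenvalue of the covariance matrix. Collinearity can defeat both requirements, so they also proposed iterative versions, which they studied by simulation. The available theory for such iterations again assumes sparse eigenvalue bounds (Wang, 2009; Zhang, Jiang, & Lan, 2018). This leaves the question of whether iterated marginal screening can cope with arbitrary collinearity.

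Several results go part of the way. Kelner, Koehler, Meka, and Rohatgi (2022, 2024) treat ill-conditioned designs with special structure. Bühlmann, Kalisch, and Maathuis (2010) observed that coefficients with a density rule out exact cancellation of correlations, but their consistency theorem assumes a quantitative lower bound on partial correlations. Bajwa and Mixon (2012) analyse marginal group selection with random coefficients under coherence conditions. Subspace methods tolerate general designs in the noiseless case, but they need as many responses as relevant variables (Davies & Eldar, 2012).

The closest work is that of Chandrasekaran, Meka, and Stavropoulos (2025). For arbitrary designs and a *uniformly random support*, they obtain a prediction error of order $n^{-1/2}$, with factors polynomial in the sparsity and the logarithm of the dimension. We allow both the design and the support to be arbitrary, and we obtain a nearly fast rate. In exchange we assume random effect sizes, and our dependence on the dimension is larger.

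We consider the model
$$y=\mu+\varepsilon,\qquad \mu=\sum_{j=1}^J X_j\beta_j, \tag{1}$$
where $y\in\mathbb R^n$ and $X_j$ is an $n\times p_j$ matrix with $p_j\le K$. The errors are sub-Gaussian with parameter $\sigma$. We assume that $\beta_j=\xi_j\theta_j$ for each relevant group, where $\theta_j$ is arbitrary and the scalar $\xi_j$ is bounded and has a bounded conditional density. For example, one may take any coefficient vector and change the size of each group's effect independently and uniformly by up to one per cent. This is a smoothed analysis in the sense of Spielman and Teng (2004), with the bounded-density formulation of Beier and Vöcking (2006). The design is not perturbed.

Under this assumption we give a polynomial-time procedure that returns at most $d$ groups with prediction error of order $d\sigma^2/n$. For bounded groups, a fixed density bound and sparsity polylogarithmic in $J$, we have $d=J^{o(1)}$. No eigenvalue of the design and no marginal signal condition is involved. Under an additional identifiability margin, the procedure has the sure screening property, and one deletion step recovers the true model.

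The procedure combines several known devices:

- whitening in the manner of Tyler (1987) and Forster (2002), which Hardt and Moitra (2013) applied to subspace recovery;
- multiplicative promotion of candidates (Littlestone, 1988; Clarkson, 1995);
- noise added to the response so that it can be reused (Dwork et al., 2015; Tian & Taylor, 2018);
- geometric random stopping, as in private selection (Liu & Talwar, 2019).

The main new step is Lemma A.4. It shows that the procedure is unlikely to learn much about an amplitude $\xi_j$ without promoting group $j$. The randomness in a single response therefore lasts through all the iterations.

Section 2 describes the procedure and Section 3 states the theorems. Section 4 applies them to Gaussian designs and to noiseless data. Section 5 discusses what remains open. The proofs are in the appendices.

## 2. Whitened Group-SIS and iterative algorithm

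### 2.1. Marginal regression after whitening

Only the column spaces of the groups matter, so we replace each $X_j$ by an orthonormal basis of its column space. Given positive semidefinite matrices $W_j$ and a tolerance $\rho\in(0,1/e]$, put
$$C=I_n+\sum_{j=1}^J X_jW_jX_j^{\mathrm T},\qquad A_j=X_j^{\mathrm T}C^{-1}X_j .$$
The marginal utility of group $j$ for a vector $z$ is
$$\upsilon_j(z)=z^{\mathrm T}C^{-1}X_j(A_j+\rho I)^{-1}X_j^{\mathrm T}C^{-1}z. \tag{2}$$
When $C=I_n$ and $\rho=0$, this is the Group-SIS utility of Niu et al. (2019), up to normalisation. Increasing $W_j$ is a soft way of conditioning on group $j$.

Each group also carries a weight $c_j>0$. The matrices $W_j$ will be chosen so that group $j$ uses at most $Kc_j$ degrees of freedom. This choice also prevents groups of large total weight from all being strongly correlated with the response.

### 2.2. Iterative algorithm

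Let $J\ge16$ and $\delta\in(0,1)$. The inputs $s$, $\kappa$ and $B$ are the bounds in conditions (i) and (iii) of Section 3. Define
$$
\begin{gathered}
q=\big\lceil(\log J/\log\log J)^{1/2}\big\rceil,\qquad G=(4J)^{1/q},\qquad m=q+\lceil\log_2(s\kappa/\delta)\rceil+8,\\
h=40\{K+m+\log J+\log\log(1/\rho)\}^{1/2},\qquad \Lambda=(5h)^4,\\
T=2^{138m},\qquad I_{\max}=136m+\lceil\log(1/\rho)\rceil,\qquad D=G\Lambda^{299m},\qquad d=G\Lambda^{300m}.
\end{gathered}\tag{3}
$$
One pass through Steps 2–4 below is called a *round*.

**Step 1.** Set $c_j=1/J$ and $W_j=0$ for all $j$.

**Step 2.** While some $j$ violates $c_j(A_j+\rho I)^{-1}\preceq 2W_j$, replace that $W_j$ by $c_j(A_j+\rho I)^{-1}$ and recompute $C$ and $A_1,\dots,A_J$.

**Step 3.** For the *levels* $i=0,1,2,\dots$ in turn, draw a new $g\sim N(0,I_n)$ and form the noisy copy
$$\tilde y=y/B+\Lambda^{-i/2}C^{1/2}g .$$
*Flag* each group with $\Lambda^i\upsilon_j(\tilde y)\ge h^2$, and then proceed as follows.

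- If some group has been flagged so far in this round, toss a fair coin. On heads go to level $i+1$, and on tails go to Step 4.
- If no group has been flagged in this round, go to level $i+1$ when $i<I_{\max}$, and go to Step 5 when $i=I_{\max}$.

**Step 4.** *Promote* each group flagged in this round by multiplying $c_j$ by $G$, once. If now $\sum_jc_j>D$, or if $T$ rounds have been completed, go to Step 5. Otherwise return to Step 2.

**Step 5.** Let $V=(X_1W_1^{1/2},\dots,X_JW_J^{1/2})$. Draw a set $R$ of columns of $V$ with probability proportional to $\det(V_R^{\mathrm T}V_R)$, where the empty determinant is one. Return the set $\hat{\mathcal M}$ of groups that have a column in $R$.

The law in Step 5 is a determinantal point process, which can be sampled in polynomial time (Kulesza & Taskar, 2012). The algorithm does not use $\sigma$, and it sees $y$ only through the noisy copies.

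The noise and the coin have separate purposes. For a fixed whitening, a random amplitude makes a small marginal utility unlikely for a relevant group that is still unexplained. A whitening computed from $y$ can destroy this property, and the added noise limits what the whitening reveals about the amplitudes. The coin ensures that a level which is informative about $\xi_j$ is often followed by levels at which group $j$ is flagged.

## 3. Theoretical properties

Write $\|\cdot\|$ for the Euclidean norm and $p=\sum_jp_j$. For a set $\mathcal M$ of groups, let $\Pi_{\mathcal M}$ be the orthogonal projection onto the span of their columns. The design and the true model $\mathcal M_*$ are fixed, and $\beta_j=0$ for $j\notin\mathcal M_*$. We use the following conditions.

(i) $|\mathcal M_*|\le s$, where $1\le s\le J$. For $j\in\mathcal M_*$ we have $\beta_j=\xi_j\theta_j$, with $\theta_j\ne0$ fixed and $|\xi_j|\le1$. Given the other amplitudes, $\xi_j$ has a density bounded by $\kappa$, where $\kappa\ge1$.

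(ii) The error $\varepsilon$ is independent of the ampl%itudes, and $E\exp(z^{\mathrm T}\varepsilon)\le\exp(\sigma^2\|z\|^2/2)$ for all $z$, where $\sigma\ge0$.

(iii) $\|X_j\theta_j\|\le B$ for all $j\in\mathcal M_*$, where $B>0$.

None of these conditions restricts the collinearity within or between groups. Condition (i) allows unknown and very different effect sizes. It holds with $\kappa=1/\eta$ when the $\xi_j$ are independent and uniform on $[1-\eta,1]$. Condition (iii) only fixes the starting noise level, and a crude $B$ can be offset by a small $\rho$. We write
$$\sigma_\rho^2=\sigma^2+\rho B^2 .$$
Probabilities refer to the amplitudes, the errors and the algorithm's own randomness.

**Remark 3.1.** Condition (i) does not by itself rescue the usual methods. Take $\sigma=0$, $K=1$ and unit columns. Let the two relevant columns have coefficients of opposite signs, and let the other columns span $\mathbb R^n$. If the relevant columns are close enough, their difference has a cheaper $\ell_1$ representation by the other columns. The minimum $\ell_1$ solution is then wrong for all positive amplitudes.

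The first theorem bounds the model size and the prediction error.

**Theorem 3.1.** *Suppose that conditions (i)–(iii) hold, and let $d$ be given by (3). For every design and every $\mathcal M_*$, with probability at least $1-\delta$,*
$$|\hat{\mathcal M}|\le d\qquad\text{and}\qquad \frac1n\|\Pi_{\hat{\mathcal M}}\,y-\mu\|^2\le\frac{d\,\sigma_\rho^2}{n}.$$
*The expected number of operations on real numbers is bounded by a fixed polynomial in $n$, $p$, $\kappa$, $1/\delta$ and $\log(1/\rho)$.*

To interpret $d$, suppose that $K\le\log J$, $s\kappa/\delta\le J$ and $\log(1/\rho)\le J$. Then $\log\Lambda=O(\log\log J)$, and (3) gives an absolute constant $C_0$ such that
$$\log d\le C_0\big\{\sqrt{\log J\log\log J}+\log(s\kappa/\delta)\log\log J\big\}. \tag{4}$$
In this range, $d=J^{o(1)}$ whenever $\log(s\kappa/\delta)=o(\log J/\log\log J)$. If $\rho B^2\le\sigma^2$ and
$$\log J=o(\log^2n/\log\log n),\qquad \log(s\kappa/\delta)=o(\log n/\log\log n),$$
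then the selected model has $n^{o(1)}$ groups and prediction error at most $\sigma^2n^{-1+o(1)}$.

Screening requires an identifiability condition, since a relevant group may have an irrelevant duplicate. Define the margin
$$\Delta=\min\big\{\|(I-\Pi_{\mathcal M})\mu\|^2:\ |\mathcal M|\le d,\ \mathcal M_*\not\subset\mathcal M\big\}.$$
When $\sigma$ is known, we can also apply a deletion step:
$$\tilde{\mathcal M}=\big\{j\in\hat{\mathcal M}:\ \|(\Pi_{\hat{\mathcal M}}-\Pi_{\hat{\mathcal M}\setminus\{j\}})y\|^2>d\sigma_\rho^2\big\}.$$

**Theorem 3.2.** *Suppose that conditions (i)–(iii) hold. With probability at least $1-\delta$, the conclusions of Theorem 3.1 and both of the following statements hold.*

*(a) If $\Delta>d\sigma_\rho^2$, then $\mathcal M_*\subset\hat{\mathcal M}$.*

*(b) If $\Delta>4d\sigma_\rho^2$, then $\tilde{\mathcal M}=\mathcal M_*$.*

This is the type of margin used for exhaustive search. The price of polynomial time is that the competing models have $d$ groups instead of $s$, and the required margin is proportional to $d$.

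## 4. Examples

The constants in (3) are too large for a meaningful simulation. We give two theoretical applications instead.

### 4.1. Gaussian designs with unknown covariance

Let the rows of the original design be independent copies of $Z=(Z_1^{\mathrm T},\dots,Z_J^{\mathrm T})^{\mathrm T}\sim N(0,\Sigma)$, independent of the amplitudes and errors. The matrix $\Sigma$ is unknown and may be singular. Let $\hat\beta$ be a least squares estimate on $\hat{\mathcal M}$. Both $\beta$ and $\hat\beta$ are expressed in the original coordinates.

**Corollary 4.1.** *Suppose that conditions (i)–(iii) hold given the design, where $B$ may depend on the design, and that*
$$n\ge32\{(d+s)(K+\log J)+\log(1/\delta)\}.$$
*With probability at least $1-2\delta$,*
$$(\hat\beta-\beta)^{\mathrm T}\Sigma(\hat\beta-\beta)\le4d\sigma_\rho^2/n .$$
*On the same event, $\tilde{\mathcal M}=\mathcal M_*$ if the realised coefficients satisfy*
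$$\operatorname{Var}(Z_j^{\mathrm T}\beta_j\mid Z_k,\ k\ne j)>16d\sigma_\rho^2/n\qquad\text{for all }j\in\mathcal M_* .$$

The last condition asks only that each relevant group explain enough variance that the other groups cannot explain.

### 4.2. Noiseless observations

**Corollary 4.2.** *Suppose that conditions (i)–(iii) hold with $\sigma=0$. Let $\gamma\in(0,1]$, take $\rho=\gamma^2/J^3$, and assume that $d\le J$. Suppose that*
$$\|(I-\Pi_{\mathcal M})X_j\theta_j\|\ge\gamma B$$
*for every $j\in\mathcal M_*$ and every set $\mathcal M$ of at most $d+s$ other groups. Then $\tilde{\mathcal M}=\mathcal M_*$ with probability at least $1-2\delta$.*

The running time depends on $\gamma$ only through $\log(1/\gamma)$, and (4) allows $\gamma$ to be exponentially small in $J$. For $K=1$, polylogarithmic $s$ and bounded $\kappa$, the corollary therefore covers every matrix in which any $J^{o(1)}$ columns are linearly independent, with the exponent given by (4). This holds even if those columns are exponentially close to dependence, provided that the relevant effects are at most exponentially smaller than $B$.

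## 5. Concluding remarks

We have shown that a randomised form of iterative group screening tolerates arbitrary collinearity when each relevant group has a slightly random amplitude. It attains a nearly fast prediction rate from a single response in polynomial time. It also selects the true model under an identifiability margin.

Three limitations remain. First, $d$ is larger than any power of $\log J$, so the results do not reach the regime $\log J=n^{\alpha}$. We do not know whether $d$ can be made polynomial in $s$ and $\log J$. Second, the guarantee holds with high probability over the amplitudes, and it does not cover every fixed coefficient vector. Third, we count operations in real arithmetic and have not optimised the constants. A practical version would need further work.

## References

Bajwa, W. U., & Mixon, D. G. (2012). Group model selection using marginal correlations: The good, the bad and the ugly. arXiv:1210.2440.

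Beier, R., & Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 855–881.

Bühlmann, P., Kalisch, M., & Maathuis, M. H. (2010). Variable selection in high-dimensional linear models: Partially faithful distributions and the PC-simple algorithm. *Biometrika*, 97, 261–278.

Chandrasekaran, G., Meka, R., & Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 488–499.

Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces* (Vol. 1, pp. 317–366). North-Holland.

Davies, M. E., & Eldar, Y. C. (2012). Rank awareness in joint sparse recovery. *IEEE Transactions on Information Theory*, 58, 1135–1146.

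Dereziński, M., Khanna, R., & Mahoney, M. W. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *Advances in Neural Information Processing Systems*, 33.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., & Roth, A. (2015). The reusable holdout: Preserving validity in adaptive data analysis. *Science*, 349, 636–638.

Fan, J., & Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 612–625.

Hardt, M., & Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. *Conference on Learning Theory*.

Kelner, J., Koehler, F., Meka, R., & Rohatgi, D. (2022). On the power of preconditioning in sparse linear regression. *62nd IEEE Symposium on Foundations of Computer Science*.

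Kelner, J., Koehler, F., Meka, R., & Rohatgi, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *Conference on Learning Theory*.

Kulesza, A., & Taskar, B. (2012). Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5, 123–286.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 285–318.

Liu, J., & Talwar, K. (2019). Private selection from private candidates. *ACM Symposium on Theory of Computing*.

Lounici, K., Pontil, M., van de Geer, S., & Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, 39, 2164–2204.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24, 227–234.

Niu, Y., Zhang, R., Liu, J., & Li, H. (2019). Group screening for ultra-high-dimensional feature under linear model. *Statistical Theory and Related Fields*. doi:10.1080/24754269.2019.1633763.

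Raskutti, G., Wainwright, M. J., & Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57, 6976–6994.

Spielman, D. A., & Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 385–463.

Tian, X., & Taylor, J. (2018). Selective inference with a randomized response. *Annals of Statistics*, 46, 679–710.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15, 234–251.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association*, 104, 1512–1524.

Wei, F., & Huang, J. (2010). Consistent group selection in high-dimensional linear regression. *Bernoulli*, 16, 1369–1384.

Yuan, M., & Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society, Series B*, 68, 49–67.

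Zhang, N., Jiang, W., & Lan, Y. (2018). On the sure screening properties of iteratively sure independence screening algorithms. arXiv:1812.01367.

Zhang, Y., Wainwright, M. J., & Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11, 752–799.

## Appendix 1. Four lemmas

In Appendices 1–3 we divide $y$, $\mu$, $\varepsilon$, $\theta_j$ and $\sigma$ by $B$, so that $B=1$. From (3),
$$m\ge10,\qquad \Lambda>2^{30},\qquad K\le\Lambda,\qquad 2^m\ge2^{q+8}s\kappa/\delta .$$
For $j\in\mathcal M_*$, put $f_j=X_j\theta_j$ and $a_j=f_j^{\mathrm T}C^{-1}f_j$. Then $\|\theta_j\|=\|f_j\|\le1$ and $a_j\le1$. A relevant group is *live* in a round if $a_j>\rho$ after Step 2 of that round.

By the Cauchy–Schwarz inequality,
$$\upsilon_j(z)=\max_{\theta\ne0}\frac{(\theta^{\mathrm T}X_j^{\mathrm T}C^{-1}z)^2}{\theta^{\mathrm T}(A_j+\rho I)\theta}\le z^{\mathrm T}C^{-1}z. \tag{A1}$$
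In particular, $\upsilon_j^{1/2}$ is a seminorm.

We also use a standard tail bound. Suppose that $z$ satisfies the moment bound in (ii) with $\sigma>0$. Let $H$ have operator norm at most one and rank at most $k$. With $g$ an independent standard normal vector,
$$E e^{\|Hz\|^2/(4\sigma^2)}=E e^{g^{\mathrm T}Hz/(\sqrt2\sigma)}\le E e^{\|H^{\mathrm T}g\|^2/4}\le2^{k/2}.$$
Hence
$$P(\|Hz\|^2>\sigma^2t)\le2^{k/2}e^{-t/4}. \tag{A2}$$

**Lemma A.1.** *The matrices $W_j$ never decrease, and Step 2 makes at most $J+p\log_2(2JD/\rho)$ replacements in the whole run. After each execution of Step 2:*

*(a) $\operatorname{tr}(I-C^{-1})\le KD$;*

*(b) $\sum_jc_j\upsilon_j(z)\le2z^{\mathrm T}(C^{-1}-C^{-2})z$ for all $z$;*

*(c) every live group has so far been promoted fewer than $q$ times.*

**Proof.** The inequalities
$$W_j\preceq c_j(A_j+\rho I)^{-1},\qquad j=1,\dots,J, \tag{A3}$$
hold initially and are preserved by promotions. A replacement raises one $W_j$ to its bound. This increases $C$, decreases every $A_k$ and raises every bound. Thus (A3) always holds and the $W_j$ never decrease.

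Step 2 is executed only when $\sum_jc_j\le D$. After its first replacement, $W_j$ therefore lies between $I/(2J)$ and $(D/\rho)I$. Each later replacement at least doubles $\det W_j$, because the new matrix dominates the old one and is not dominated by twice the old one. This bounds the number of replacements.

By (A3),
$$\operatorname{tr}(I-C^{-1})=\sum_j\operatorname{tr}(W_jA_j)\le K\sum_jc_j,$$
which gives (a). When Step 2 ends, $c_j(A_j+\rho I)^{-1}\preceq2W_j$ for all $j$. Inserting this in (2) gives
$$\sum_jc_j\upsilon_j(z)\le2z^{\mathrm T}C^{-1}(C-I)C^{-1}z,$$
which is (b).

Finally, $X_jW_jX_j^{\mathrm T}\preceq C$ implies $A_jW_jA_j\preceq A_j$. Hence $c_j(A_j+\rho I)^{-1}\preceq2W_j\preceq2A_j^{-1}$, and so $(c_j-2)A_j\preceq2\rho I$. After $q$ promotions we have $c_j\ge4$, so $A_j\preceq\rho I$ and $a_j\le\rho$. This proves (c). ∎

Part (a) of the next lemma is known (Dereziński, Khanna, & Mahoney, 2020). We include its short proof.

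**Lemma A.2.** *Consider the matrices $W_j$ after any execution of Step 2. Draw $R$ as in Step 5, and let $\Pi^R$ be the projection onto the span of $V_R$.*

*(a) $E_R\Pi^R=I-C^{-1}$ and $E_R|R|\le KD$.*

*(b) The event*
$$\mathcal E_1=\{\|\Pi_{\mathcal M}\varepsilon\|^2\le\Lambda\sigma^2|\mathcal M|\ \text{ for all }\mathcal M\}$$
*has probability at least $1-2^{-m}$. On this event, for all such matrices $W_j$ and all $j$,*
$$\varepsilon^{\mathrm T}(I-C^{-1})\varepsilon\le\nu,\qquad \upsilon_j(\varepsilon)\le\nu,\qquad\text{where }\nu=\Lambda\sigma^2(KD+1).$$

**Proof.** Expansion in principal minors gives $\det C=\sum_R\det(V_R^{\mathrm T}V_R)$. Applying the same expansion to the matrix $(V,z)$ gives
$$(1+z^{\mathrm T}C^{-1}z)\det C=\det(C+zz^{\mathrm T})=\sum_R\det(V_R^{\mathrm T}V_R)\{1+\|(I-\Pi^R)z\|^2\}.$$
Thus $E_R(I-\Pi^R)=C^{-1}$. Sets of positive probability have independent columns, so $|R|=\operatorname{tr}\Pi^R$. Lemma A.1(a) completes the proof of (a).

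Part (b) is trivial if $\sigma=0$. Otherwise, (A2) and a union bound give
$$P(\mathcal E_1^c)\le\sum_{i\ge1}(J2^{K/2}e^{-\Lambda/4})^i\le2^{-m}.$$
The set $R$ meets at most $|R|$ groups. On $\mathcal E_1$, therefore,
$$\varepsilon^{\mathrm T}(I-C^{-1})\varepsilon=E_R\|\Pi^R\varepsilon\|^2\le\Lambda\sigma^2KD\le\nu .$$
If $f$ is in the column space of $X_j$, then $(I-\Pi^R)f$ lies in the span of at most $|R|+1$ groups. Hence
$$|f^{\mathrm T}C^{-1}\varepsilon|\le E_R\big[\|(I-\Pi^R)f\|\{\Lambda\sigma^2(|R|+1)\}^{1/2}\big]\le(f^{\mathrm T}C^{-1}f)^{1/2}\nu^{1/2}.$$
Now (A1) gives $\upsilon_j(\varepsilon)\le\nu$. ∎

Assign an infinite sequence of fair coins to each round $t\le T$, whether or not that round is reached. Let $N_t$ be the number of heads before the first tail. The $N_t$ are independent, with $P(N_t\ge i)=2^{-i}$. If the first flag in round $t$ occurs at level $I$, then the last level of that round is $I+N_t$.

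**Lemma A.3.** *There is an event $\mathcal E_2$, of probability at least $1-3\cdot2^{-m}$, on which:*

*(a) $N_t\le139m$ for all $t\le T$;*

*(b) $N_t\ge136m$ for more than $sq$ values of $t\le T$;*

*(c) whenever group $j$ is flagged at level $i$, we have $\Lambda^i\upsilon_j(y)\ge h^2/4$.*

**Proof.** Statement (a) fails with probability at most $T2^{-139m}=2^{-m}$. The count in (b) is binomial with mean $4^m>2sq$. By Chebyshev's inequality, (b) fails with probability at most $4^{1-m}\le2^{-m}$.

For (c), note that $\upsilon_j(C^{1/2}g)=\|Hg\|^2$ with $H=(A_j+\rho I)^{-1/2}X_j^{\mathrm T}C^{-1/2}$. This matrix is determined before $g$ is drawn. It has norm at most one and rank at most $K$. Under (a), each round uses only levels up to $I_{\max}+139m$, and there are at most $278m\log(1/\rho)$ of these. By (A2), the probability that $\upsilon_j(C^{1/2}g)>h^2/4$ for some group at one of these levels is at most
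$$JT\cdot278m\log(1/\rho)\cdot2^{K/2}e^{-h^2/16}\le2^{-m}.$$
Outside this event, the triangle inequality for $\upsilon_j^{1/2}$ gives (c). ∎

For $j\in\mathcal M_*$, define a running quantity $\omega_j$. It starts at one and increases by $\Lambda^ia_j$ whenever a noisy copy is formed at level $i$. In a given round, let $\omega_j^\circ$ be its value just before level $0$, and put
$$i_j=\min\{i\ge0:\ \Lambda^ia_j\ge\omega_j^\circ\}.$$

**Lemma A.4.** *There is an event $\mathcal E_3$, of probability at least $1-10s\kappa2^{-m}$, on which the following hold for every $j\in\mathcal M_*$ and every round in which $j$ is live:*

*(a) $\omega_j^\circ\le\Lambda^{64m}$;*

*(b) if the round reaches level $i_j+70m$, then $j$ is flagged at or before that level.*

**Proof.** Fix $j\in\mathcal M_*$ and drop it from the notation for $f_j$, $a_j$ and $\omega_j$.

*Change of measure.* Let $Q$ be the law under which $\xi_j\sim N(0,1)$ is independent of the other amplitudes and $\varepsilon$, whose joint law is unchanged. The algorithm is run as before. By (i) and (ii),
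$$dP/dQ\le\kappa\sqrt{2\pi e}\le5\kappa .$$
It is therefore enough to show that (a) and (b) each fail for this $j$ with $Q$-probability at most $2^{-m}$. We work under $Q$ from now on.

*One step.* A step consists of one noisy copy and the coin toss, if any, that follows it. The *past* consists of the other amplitudes, $\varepsilon$, and all earlier copies and tosses. It determines the current $C$ and the current level $i$.

As a function of $\xi_j$, the likelihood of a copy is proportional to
$$\exp\{-\Lambda^i(\tilde y-y)^{\mathrm T}C^{-1}(\tilde y-y)/2\}.$$
This is a Gaussian factor with precision $\Lambda^ia$. By induction, the law of $\xi_j$ given the past is normal with variance $1/\omega$.

Put $v=\Lambda^ia/\omega$, with $\omega$ taken before the step. The step multiplies $\omega$ by $1+v$. If the round continues, the next value of $v$ is
$$v'=\Lambda v/(1+v).$$
Since $v\le1$ at level $0$, we always have $v\le\Lambda$.

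Suppose that $j$ is live. Given the past, the statistic
$$U=\Lambda^{i/2}f^{\mathrm T}C^{-1}\tilde y/\sqrt a$$
is normal with variance $1+v$. Taking $\theta=\theta_j$ in (A1) and using $a>\rho$ gives $\Lambda^i\upsilon_j(\tilde y)\ge U^2/2$. Bounding the density of $U$, we obtain
$$Q(j\text{ is not flagged at this step}\mid\text{past})\le\frac{2h}{\sqrt{\pi(1+v)}}\le\frac14\qquad\text{if }1+v>\sqrt\Lambda. \tag{A4}$$

*Proof of (b).* Just before a level $i>i_j$,
$$\omega=\omega^\circ+a\sum_{i'<i}\Lambda^{i'}\le3\Lambda^{i-1}a .$$
Hence $v\ge\Lambda/3>\sqrt\Lambda$. By (A4), the probability that a given round passes through all the levels $i_j+1,\dots,i_j+70m$ without flagging the live group $j$ is at most $4^{-70m}$. Summing over rounds gives $T4^{-70m}\le2^{-m}$.

*Proof of (a).* Let $\alpha=\log16/\log\Lambda\in(0,1)$ and $\psi(v)=v^\alpha/64$. For $0\le v\le\Lambda$,
$$\psi(v)\le\tfrac14,\qquad (1+v)^{\alpha/64}\le(1+v^\alpha)^{1/64}\le1+\psi(v). \tag{A5}$$
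Before each step, let $k$ be the number of rounds, including the current one, in which $j$ has already been flagged. Define
$$\Phi=\omega^{\alpha/64}\,6^{-k}\varphi,\qquad
\varphi=\begin{cases}2,&\text{if $j$ has been flagged in the current round},\\ 1-\psi(v),&\text{otherwise.}\end{cases}$$
Set $\Phi=0$ once Step 5 is reached or $j$ ceases to be live. The latter is permanent, because $a$ never increases.

We claim that $\Phi$ is a supermartingale. Let $F$ be the conditional expectation of its next value, divided by the current $\omega^{\alpha/64}6^{-k}$. We must show that $F\le\varphi$. Note that $\varphi\le1$ at the first step of any round.

First suppose that $j$ has already been flagged in the current round. The round continues with probability $1/2$. By (A5),
$$F\le\tfrac54\big(\tfrac12\cdot2+\tfrac12\big)\le2=\varphi .$$

Now suppose that $j$ has not yet been flagged in the current round. The step multiplies $\omega^{\alpha/64}$ by at most $1+\psi(v)$. Conditionally on the new copy, the remaining factor in $F$ is bounded as follows.

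- If the copy flags $j$, then $k$ increases by one and a coin is tossed. The factor is at most $\frac16\cdot\frac32=\frac14$.
- If the copy does not flag $j$, then either Step 5 is reached at once, or the round continues with probability at least $1/2$. The factor is at most $1-\psi(v')/2$.

If $1+v\le\sqrt\Lambda$, then $v'\ge\sqrt\Lambda\,v$, and so $\psi(v')\ge4\psi(v)$. Both factors are then at most $1-2\psi(v)$, which gives
$$F\le\{1+\psi(v)\}\{1-2\psi(v)\}\le1-\psi(v)=\varphi .$$
If $1+v>\sqrt\Lambda$, then (A4) gives
$$F\le\tfrac54\big(\tfrac34\cdot\tfrac14+\tfrac14\big)\le\tfrac34\le\varphi .$$
This proves the claim.

Initially $\Phi\le1$. By the maximal inequality for nonnegative supermartingales, $\sup\Phi\le2^m$ with $Q$-probability at least $1-2^{-m}$. At the first step of a round in which $j$ is live, $k<q$ by Lemma A.1(c), and $\varphi\ge3/4$. Therefore
$$(\omega^\circ)^{\alpha/64}\le\tfrac43\,6^q\,2^m\le16^m=\Lambda^{\alpha m},$$
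which is (a). A union bound over $j\in\mathcal M_*$ completes the proof. ∎

## Appendix 2. Proof of Theorem 3.1

Work on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. For each round put $L=\mu^{\mathrm T}C^{-1}\mu$, with $C$ taken after Step 2. By Lemma A.1, $L$ does not increase from one round to the next. We first show that its final value satisfies
$$L\le L_0:=\nu+s^2\rho. \tag{A6}$$

Suppose that this is false. Then $L>L_0$ in every round that is executed. Fix one such round $t$, and let $j$ maximise $a_j$ over $\mathcal M_*$. The triangle inequality gives
$$\sqrt L\le\sum_{k\in\mathcal M_*}|\xi_k|\sqrt{a_k}\le s\sqrt{a_j}.$$
Thus $a_j\ge L/s^2>\rho$, and $j$ is live.

*A flag occurs early enough.* We have $\Lambda^{i_j}a_j\le\Lambda\omega_j^\circ$. This follows from the minimality of $i_j$ if $i_j\ge1$, and from $a_j\le1\le\omega_j^\circ$ if $i_j=0$. Put $i^*=i_j+70m$. By Lemma A.4(a),
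$$\Lambda^{i^*}L\le s^2\Lambda^{134m+1}\le\Lambda^{136m}. \tag{A7}$$
Since $L>\rho$, it follows that $i^*\le I_{\max}$. Lemma A.4(b) now shows that the round has a first flag, at some level $I\le i^*$.

*The first flag does not occur too early.* By (A1) and Lemma A.2(b), every group $k$ satisfies
$$\upsilon_k(y)^{1/2}\le\sqrt L+\sqrt\nu\le2\sqrt L .$$
Lemma A.3(c) then gives $\Lambda^IL\ge h^2/16\ge1$. Comparing this with (A7), we find that $i^*-I\le136m$. By Lemma A.4(b),
$$N_t\ge136m\quad\Longrightarrow\quad\text{round $t$ promotes the live group } j. \tag{A8}$$

*The total weight grows slowly.* Let $i'=I+N_t$ be the last level of the round. By (A7) and Lemma A.3(a), $\Lambda^{i'}L\le\Lambda^{275m}$.

The matrix $C^{-1}-C^{-2}$ is positive semidefinite and is dominated by both $C^{-1}$ and $I-C^{-1}$. Hence
$$y^{\mathrm T}(C^{-1}-C^{-2})y\le2L+2\nu\le4L .$$
Lemmas A.3(c) and A.1(b) give
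$$\sum_{k\text{ flagged}}c_k\le\frac{4\Lambda^{i'}}{h^2}\sum_kc_k\upsilon_k(y)\le\frac{32\Lambda^{i'}L}{h^2}\le\Lambda^{275m}.$$
The total weight therefore never exceeds $1+TG\Lambda^{275m}\le D$.

It follows that the algorithm stops neither for lack of a flag nor because of excess weight. All $T$ rounds are executed. By (A8) and Lemma A.3(b), more than $sq$ of them promote a live relevant group. But Lemma A.1(c) allows each relevant group at most $q$ promotions while it is live. This contradiction proves (A6).

Now condition on everything before Step 5. By Lemma A.2(a) and Markov's inequality, with conditional probability at least $1-2\cdot2^{-m}$,
$$|\hat{\mathcal M}|\le|R|\le2^mKD,\qquad \|(I-\Pi_{\hat{\mathcal M}})\mu\|^2\le\|(I-\Pi^R)\mu\|^2\le2^mL_0 .$$
On $\mathcal E_1$ we then also have
$$\|\Pi_{\hat{\mathcal M}}\varepsilon\|^2\le2^m\Lambda KD\sigma^2\le d\sigma^2. \tag{A9}$$
We have $L_0\le2\Lambda KD(\sigma^2+\rho)$ and $3\cdot2^m\Lambda K\le\Lambda^m$. Consequently $|\hat{\mathcal M}|\le d$ and
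$$\|\Pi_{\hat{\mathcal M}}y-\mu\|^2=\|(I-\Pi_{\hat{\mathcal M}})\mu\|^2+\|\Pi_{\hat{\mathcal M}}\varepsilon\|^2\le d(\sigma^2+\rho). \tag{A10}$$
The total failure probability is at most $(10s\kappa+6)2^{-m}\le\delta$.

It remains to bound the running time. Since $2^q\le2J$, we have $T\le(2^{10}Js\kappa/\delta)^{138}$. The expected number of noisy copies is at most $T(I_{\max}+2)$, and Lemma A.1 bounds the number of replacements. Each copy, each replacement and Step 5 take polynomially many operations. ∎

## Appendix 3. Proof of Theorem 3.2

Work on the event of Appendix 2. By (A10), $\|(I-\Pi_{\hat{\mathcal M}})\mu\|^2\le d\sigma_\rho^2$, and $|\hat{\mathcal M}|\le d$. If $\Delta>d\sigma_\rho^2$, the definition of $\Delta$ forces $\mathcal M_*\subset\hat{\mathcal M}$. This proves (a).

For (b), part (a) gives $\Pi_{\hat{\mathcal M}}\mu=\mu$. For $j\in\hat{\mathcal M}$, put $H_j=\Pi_{\hat{\mathcal M}}-\Pi_{\hat{\mathcal M}\setminus\{j\}}$. This is a projection dominated by $\Pi_{\hat{\mathcal M}}$, so $\|H_j\varepsilon\|^2\le d\sigma_\rho^2$ by (A9).

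If $j\notin\mathcal M_*$, then $H_j\mu=0$, and $j$ is deleted. If $j\in\mathcal M_*$, then
$$\|H_j\mu\|^2=\|(I-\Pi_{\hat{\mathcal M}\setminus\{j\}})\mu\|^2\ge\Delta>4d\sigma_\rho^2 .$$
Hence $\|H_jy\|>\sqrt d\,\sigma_\rho$, and $j$ is retained. ∎

## Appendix 4. Proofs of the corollaries

**Proof of Corollary 4.1.** An $n\times r$ standard Gaussian matrix has smallest singular value at least $\sqrt n-\sqrt r-t$, with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

Apply this with $t=\sqrt n/4$ to each set of $\min(\lfloor d\rfloor+s,J)$ groups, after whitening on the range of their covariance matrix. The rank is at most $K(d+s)\le n/16$, and there are at most $J^{d+s}$ such sets. Thus, with probability at least $1-\delta$, the original design matrix $X$ satisfies
$$\|Xb\|^2\ge\frac n4\,b^{\mathrm T}\Sigma b$$
for all $b$ supported on at most $d+s$ groups.

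Taking $b=\hat\beta-\beta$ and applying Theorem 3.1 gives the first claim. If $b'$ is supported on at most $d$ groups and vanishes on a group $j\in\mathcal M_*$, then
$$\|X(\beta-b')\|^2\ge\frac n4(\beta-b')^{\mathrm T}\Sigma(\beta-b')\ge\frac n4\operatorname{Var}(Z_j^{\mathrm T}\beta_j\mid Z_k,\ k\ne j).$$
The stated condition therefore gives $\Delta>4d\sigma_\rho^2$, and Theorem 3.2(b) applies. ∎

**Proof of Corollary 4.2.** By (i), with probability at least $1-\delta$, we have $|\xi_j|\ge\delta/(2s\kappa)$ for all $j\in\mathcal M_*$. Suppose that $|\mathcal M|\le d$ and that $\mathcal M$ omits some $j\in\mathcal M_*$. Enlarging $\mathcal M$ by the other relevant groups shows that
$$\|(I-\Pi_{\mathcal M})\mu\|\ge|\xi_j|\gamma B .$$
Since $(4s\kappa/\delta)^2\le4^m\le d\le J$,
$$\Delta\ge\frac{\gamma^2B^2\delta^2}{4s^2\kappa^2}\ge\frac{4\gamma^2B^2}{J}>4d\rho B^2 .$$
Theorem 3.2(b) completes the proof. ∎
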